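\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}
\title[Exact slopes of weighted quantile correlation tests]{Exact Bahadur slopes of weighted quantile correlation tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62G10, 62G20, 60F10}
\keywords{Correlation test, Bahadur efficiency, large deviations, weight function, logistic distribution, Wasserstein distance.}

\begin{abstract}
We determine the exact Bahadur slope of the weighted quantile correlation test for an arbitrary weight function and an arbitrary location-scale family whose density is continuous and positive on an interval. No exponential moments are assumed. The slopes obey a zero--one law: either they all vanish, or they are positive at every alternative that the statistic detects. An explicit series decides between the two cases. For regularly varying weights we also find a necessary and sufficient condition for the limiting null distribution to predict the correct slope near the hypothesis. For the logistic family, the weight $6t(1-t)$ has the heaviest tails compatible with a positive slope, and its test is locally Bahadur optimal against a skewness alternative.
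\end{abstract}

\maketitle

\section{Introduction}

The correlation between an ordered sample and the quantiles of a hypothesized law has served as a measure of fit since the work of Shapiro and Wilk \cite{SW}. Del Barrio, Cuesta-Albertos, Matr\'an and Rodr\'{\i}guez-Rodr\'{\i}guez \cite{BCMR} derived such a statistic from the $L_2$-Wasserstein distance. To make it useful beyond the normal family, de Wet \cite{W} and Cs\"org\H o \cite{Cs} inserted a weight function, and del Barrio, Gin\'e and Utzet \cite{BGU} gave an essentially complete description of the resulting limit laws. Balogh and Krauczi \cite{BK} took up the logistic family, for which de Wet's construction yields one weight for location and another for scale. They chose the first, $w(t)=6t(1-t)$, for the two-parameter problem, found the limiting distribution, and assessed their choice by simulation.

This raises the question of which weights give efficient tests for a given family. De Wet and Humble \cite{WH} studied the choice of weight through the approximate Bahadur slope, which is read off from the limit law. The exact slope, which governs the $p$-values and the necessary sample sizes, requires the large deviations of the statistic itself. Sanov's theorem does not supply them. In the $L_2$-Wasserstein topology it holds only if $Ee^{cX^2}<\infty$ for every $c$ (Wang, Wang and Wu \cite{WWW}), which excludes the normal law and all heavier tails. The closest results known to us are those of Boistard \cite{B} on empirical quantile functions and $L$-statistics, those of Groeneboom and Shorack \cite{GS}, who showed that heavy weights destroy the exponential tails of statistics based on the empirical distribution function, and the bounds of Arcones \cite{A} for the Lilliefors and Cram\'er--von Mises tests of normality. Recent efficiency comparisons for composite hypotheses, such as \cite{MNO}, still rely on approximate slopes.

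Our purpose is to settle the exact problem for the whole class of weighted quantile correlation tests. We show that the rate suggested by Sanov's theorem is always correct, even for the Cauchy family. We then characterize the weights for which this rate is positive and, under regular variation, those for which the approximate slope is locally correct. Both properties can fail for natural weights. For instance, de Wet's scale weight has exact slope zero in the logistic problem of \cite{BK}, whereas his location weight has both properties.

Section \ref{sec:def} introduces the statistics and their slopes. The exact slope is found in Theorem \ref{thm:ld} of Section \ref{sec:ld}, and the zero--one law is Theorem \ref{thm:01} of Section \ref{sec:01}. In Section \ref{sec:loc}, Theorem \ref{thm:loc} compares the exact slope with the approximate one. Section \ref{sec:perf} applies the results to particular families. Two technical lemmas are proved in the Appendix.

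\section{Weighted quantile correlation tests and their slopes}
\label{sec:def}

Let $G$ be a distribution function whose density $g$ is continuous and positive on an open interval $(a_G,b_G)$ and zero elsewhere. We test whether the distribution $F$ of a sample $X_1,\dots,X_n$ belongs to the location-scale family generated by $G$, so we may suppose that $G(0)=1/2$. Write $Q_F$ for the quantile function of $F$ and $Q_n$ for that of the sample. A weight is a measurable function $w\ge0$ on $(0,1)$ with integral $1$. The inner product and norm of $L_2(w(t)\dd t)$ are denoted by $\ip\cdot\cdot$ and $\|\cdot\|$. Our only standing assumption on $w$ is $\|Q_G\|<\infty$, without which the test is not defined. Put
\[
\nu=\|Q_G\|^2-\ip{Q_G}1^2,\qquad q=\frac{Q_G-\ip{Q_G}1}{\sqrt\nu},
\]
and let $\Pi$ be the orthogonal projection onto $\{1,q\}^\perp$. For $Q=Q_F$ define
\begin{equation}\label{V}
V(F)=V(Q)=1-\frac{\ip Qq^2}{\|Q\|^2-\ip Q1^2}=\frac{\|\Pi(Q-Q_G)\|^2}{\|Q\|^2-\ip Q1^2}.
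\end{equation}
We set $V(Q)=1$ if $\|Q\|=\infty$, and $V(Q)=0$ if $Q$ is \emph{degenerate}, that is, constant $w(t)\dd t$-almost everywhere. In all other cases $\ip Qq>0$, since $Q$ is nondecreasing and $q$ is strictly increasing and centered. The test rejects for large values of $V_n=V(Q_n)$. If $w>0$ and $Q_F$ is nondegenerate, then $V(F)=0$ only under the hypothesis.

The tail $p_n(v)=P_G(V_n\ge v)$ is the same for all members of the family. The test has \emph{exact slope} $c(F)$ at $F$ if
\[
-\frac2n\ln p_n(V_n)\longrightarrow c(F)\qquad\text{in $P_F$-probability}.
\]
If $0<c(F)<\infty$, the sample size needed for a fixed power at level $\alpha\to0$ is asymptotic to $2\ln(1/\alpha)/c(F)$ (see \cite{N}). We call $F$ \emph{admissible} if $Q_F$ is nondegenerate and
\begin{equation}\label{adm}
\int_0^1\left[Q_F^2(ct)+Q_F^2(1-c+ct)\right]w(t)\dd t<\infty\qquad\text{for all }0<c<1 .
\end{equation}
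For weights proportional to a power of $t(1-t)$, condition \eqref{adm} just says that $\|Q_F\|<\infty$.

Under the conditions of Cs\"org\H o's theorem \cite{Cs}, the null limit of $nV_n$ is $\nu^{-1}\|\Pi(BQ_G')\|^2$, where $B$ is a Brownian bridge. This is a weighted sum of squares of independent standard normal variables, whose largest coefficient is
\begin{equation}\label{lambda}
\lambda=\frac1\nu\sup\left\{\|\Pi(yQ_G')\|^2:\ y\in H_0^1(0,1),\ \int_0^1y'^2\dd t\le1\right\}.
\end{equation}
Accordingly, $V(F)/\lambda$ is called the \emph{approximate slope}. We take \eqref{lambda} as the definition of $\lambda$; the limit theorem is not used below.

Let $K(F)=\int\ln(\mathrm dF/\mathrm dG)\dd F$ be the Kullback--Leibler information, equal to $\infty$ unless $F\ll G$. No test has a slope larger than $2K(F)$ (see \cite{N}). We shall use Pinsker's inequality and the entropy inequality in the forms
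\begin{equation}\label{ent}
\sup_t|G(Q_F(t))-t|\le\sqrt{K(F)/2},\qquad
\int\varphi\dd F\le K(F)+\ln\int e^\varphi\dd G .
\end{equation}
If $K(F_j)$ is bounded, the distributions $F_j\circ Q_G$ on $(0,1)$ have uniformly integrable densities, so a subsequence converges weakly to an absolutely continuous law. This gives the following compactness property.
\begin{itemize}
\item[(C)] If $\sup_jK(F_j)<\infty$, then a subsequence of $Q_{F_j}$ converges almost everywhere to a strictly increasing function with values in $(a_G,b_G)$.
\end{itemize}
Finally, the logistic distribution will serve as a reference scale. Put
\[
\ell(t)=\ln\frac t{1-t},\qquad R(s)=Q_G\left(\frac1{1+e^{-s}}\right).
\]
Thus $Q_G=R\circ\ell$, the function $R$ is increasing, and $R(0)=0$. Note that the logarithm of the logistic density is Lipschitz with constant $1$.

\section{Large deviations of the test statistics}
\label{sec:ld}

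Define
\begin{equation}\label{I}
I(v)=\inf\{K(F):\ V(F)\ge v\},\qquad 0\le v<1 .
\end{equation}

\begin{theorem}\label{thm:ld}
For every $G$ and $w$ as above, the function $I$ is finite, nondecreasing and continuous, and
\begin{equation}\label{ld}
\lim_{n\to\infty}\frac1n\ln P_G(V_n\ge v)=-I(v),\qquad 0\le v<1 .
\end{equation}
The exact slope exists at every admissible $F$ and equals $c(F)=2I(V(F))$.
\end{theorem}

The difficulty is that a vanishing fraction of the sample can change $V_n$ by a fixed amount. The first lemma shows that such a change always increases the statistic.

\begin{lemma}\label{lem:esc}
Let quantile functions $Q_j$ converge almost everywhere to a finite nondegenerate $Q$, and let $\|Q_j\|^2\to M\le\infty$. Then $M\ge\|Q\|^2$ and
\[
V(Q_j)\to\Psi(Q,M):=1-\frac{\ip Qq^2}{M-\ip Q1^2},
\]
where $\Psi(Q,\infty)=1$. The function $\Psi(Q,\cdot)$ is strictly increasing. In particular, $\liminf V(Q_j)\ge V(Q)$, whether or not the norms converge.
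\end{lemma}

\begin{proof}
Fatou's lemma gives $M\ge\|Q\|^2$. A bounded sequence in $L_2$ that converges almost everywhere converges weakly to the same limit. If $M<\infty$, apply this to $Q_j$. If $M=\infty$, apply it to $Q_j/\|Q_j\|\to0$, omitting the terms of infinite norm, for which $V(Q_j)=1$. Monotonicity follows from $\ip Qq>0$.
\end{proof}

We may therefore move the observations away from the median when we smooth the sample. The next lemma, proved in Appendix \ref{app:types}, says that this can be done at the right cost.

\begin{lemma}\label{lem:types}
Let $c\ge0$, and let $A_n$ be sets of samples with $P_G(A_n)\ge e^{-cn}$ along a sequence $n\to\infty$. For all large $n$ in this sequence there are a sample in $A_n$, with quantile function $Q_n$, and a distribution $\widetilde F_n$, with quantile function $\widetilde Q_n$, such that
\[
K(\widetilde F_n)\le c+o(1),\qquad|\widetilde Q_n|\ge|Q_n|,\qquad|G(\widetilde Q_n)-G(Q_n)|\le n^{-1/4}.
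\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ld}]
\emph{Finiteness.} Consider a two-point law in $(a_G,b_G)$ whose quantile function jumps at $s$, where $m=\int_s^1w\in(0,1)$. By the Cauchy--Schwarz inequality, its value of $V$ is at least $1-\|q1_{(s,1)}\|^2/(1-m)$, which exceeds $v$ for small $m$. By Lemma \ref{lem:esc}, $V$ still exceeds $v$ when the atoms are replaced by uniform laws on short intervals. Hence $I(v)<\infty$.

\emph{Continuity.} Clearly $I$ is nondecreasing and $I(0)=0$. With the convention $I(0-)=0$, we must show that $I(v+)\le I(v-)$. Choose $F_j$, with quantile functions $Q_j$, such that $\liminf V(F_j)\ge v$ and $K(F_j)\to I(v-)$. By (C) we may assume that $Q_j\to Q$ almost everywhere and that $\|Q_j\|^2\to M$. If $M=\infty$, then $V(F_j)\to1$ and we are done.

Let $M<\infty$. The image of $w(t)\dd t$ under $Q$ has no atoms, so the functions $\varphi(Q)$, $\varphi\in C_c^\infty(a_G,b_G)$, form an infinite-dimensional subspace of $L_2(w)$. Choose $\varphi$ such that $\varphi(Q)$ is nonzero and orthogonal to $1$, $q$ and $Q$. For small $s>0$, the map $T_s(x)=x+s\varphi(x)$ is an increasing diffeomorphism of $(a_G,b_G)$. The image $F_j^s$ of $F_j$ under $T_s$ satisfies
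\[
K(F_j^s)-K(F_j)=\int\ln\frac{g(x)}{g(T_s(x))T_s'(x)}\dd F_j(x)\le\eta(s),
\]
where $\eta(s)$ does not depend on $j$ and tends to $0$ with $s$. The quantile function of $F_j^s$ is $Q_j+s\varphi(Q_j)$. Since $Q_j\to Q$ weakly and $\varphi(Q_j)\to\varphi(Q)$ in norm, Lemma \ref{lem:esc} and the orthogonality relations give
\[
\lim_jV(F_j^s)=\Psi\left(Q,M+s^2\|\varphi(Q)\|^2\right)>\Psi(Q,M)\ge v .
\]
Thus $I(v+)\le I(v-)+\eta(s)$, and we let $s\to0$.

\emph{Upper bound.} Suppose that $p_n(v)\ge e^{-cn}$ for infinitely many $n$, and apply Lemma \ref{lem:types} to $A_n=\{V_n\ge v\}$. By (C), along a subsequence $\widetilde Q_n$ and $Q_n$ converge almost everywhere to the same strictly increasing $Q$, and their squared norms tend to limits $\widetilde M\ge M$. Then
\[
\lim V(\widetilde F_n)=\Psi(Q,\widetilde M)\ge\Psi(Q,M)=\lim V(Q_n)\ge v .
\]
Hence $I(v)=I(v-)\le c$, which proves the upper bound in \eqref{ld}.

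\emph{Lower bound.} Let $V(F)>v$, $K(F)<\infty$ and $\eta>0$. Under $F$, with probability one $Q_n\to Q_F$ almost everywhere. By Lemma \ref{lem:esc} and the law of large numbers, the event
\[
\left\{V_n\ge v,\ \sum_{i=1}^n\ln\frac{\mathrm dF}{\mathrm dG}(X_i)\le n(K(F)+\eta)\right\}
\]
has $P_F$-probability tending to $1$. So $p_n(v)\ge(1-o(1))e^{-n(K(F)+\eta)}$. As $I(v+)=I(v)$, this completes the proof of \eqref{ld}.

\emph{The slope.} Let $F$ be admissible, and write $Q_n=Q_F\circ U_n$, where $U_n$ is the quantile function of a uniform sample. By Daniels' theorem \cite[Section 9.1]{ShW}, the uniform order statistics satisfy $P(U_{k,n}\ge ck/n\text{ for all }k)=1-c$. Hence, with probability at least $1-2c$,
\[
Q_F(ct)\le Q_n(t)\le Q_F(1-c+ct),\qquad 0<t<1 .
\]
By \eqref{adm} and dominated convergence, the product of $\|Q_n-Q_F\|$ and the indicator of this event tends to $0$ almost surely. Since $c$ is arbitrary, $V_n\to V(F)<1$ in probability. The formula for $c(F)$ now follows from \eqref{ld}, the monotonicity of $p_n$ and the continuity of $I$.
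\end{proof}

\section{A zero--one law for the slopes}
\label{sec:01}

For $j\ge1$ let $S_j^-=(2^{-j-1},2^{-j}]$, $S_j^+=1-S_j^-$ and $S_j=S_j^-\cup S_j^+$, and put
\[
a_j(u)=R^2(-2^ju)\int_{S_j^-}w(t)\dd t+R^2(2^ju)\int_{S_j^+}w(t)\dd t,\qquad u\ge0 .
\]
Roughly, $a_j(u)$ is the squared norm that can be placed on $S_j$ at an information cost of order $u$.

\begin{theorem}\label{thm:01}
If
\begin{equation}\label{crit}
\sum_{j=1}^\infty\ \max_{0\le u\le\e}\left[a_j(u)-\frac u\e\right]<\infty\qquad\text{for some }\e>0,
\end{equation}
then $I(v)>0$ for all $0<v<1$, and the exact slope is positive at every admissible $F$ with $V(F)>0$. If \eqref{crit} fails, then $I\equiv0$, and the exact slope is zero at every admissible $F$.
\end{theorem}

\begin{proof}
Denote the terms of the series by $b_j(\e)$. They are finite and nonnegative.

Assume \eqref{crit}, and let $K(F_i)\to0$. It suffices to prove that $\|Q_{F_i}-Q_G\|\to0$, for then $V(F_i)\to0$. Write $Q_{F_i}=R\circ s_i$. By \eqref{ent}, $s_i\to\ell$ locally uniformly, and for every $A>0$
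\[
\frac12\int_0^1(|s_i|-A)_+\dd t\le K(F_i)+\ln\int_0^1e^{(|\ell|-A)_+/2}\dd t .
\]
The last term tends to $0$ as $A\to\infty$, so $s_i\to\ell$ in $L_1(0,1)$. Put $u_{ij}=2^{-j}\sup_{S_j}|s_i|$. For large $i$ we have $s_i(1/4)<0<s_i(3/4)$, and then monotonicity gives, for all $j\ge2$,
\[
\int_{S_j}Q_{F_i}^2w\dd t\le a_j(u_{ij}),\qquad u_{ij}\le4\int_{S_{j+1}}|s_i|\dd t .
\]
Let $T_J=\bigcup_{j\ge J}S_j$, with $J\ge2$ so large that $\eta_J=4\int_{T_J}|\ell|\dd t<\e$. Then $\limsup_i\sum_{j\ge J}u_{ij}\le\eta_J$. In particular, $u_{ij}\le\e$ for all $j\ge J$ once $i$ is large, and so
\[
\limsup_{i\to\infty}\int_{T_J}Q_{F_i}^2w\dd t\le\sum_{j\ge J}b_j(\e)+\frac{\eta_J}\e .
\]
The right side tends to $0$ as $J\to\infty$, while $Q_{F_i}\to Q_G$ uniformly outside $T_J$. This proves the convergence in norm.

Now suppose that \eqref{crit} fails. Fix $\e>0$, and let $u_j\in[0,\e]$ attain the maximum $b_j(\e)$. Then $a_j(u_j)\ge b_j(\e)$ and $u_j\le\e a_j(u_j)$. Let $J$ be the first index with $\sum_{j\le J}a_j(u_j)\ge\e^{-1/2}$. By its minimality, $\sum_{j\le J}u_j\le\sqrt\e+\e$. Consider the nondecreasing step function
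\[
d(t)=\sum_{j\le J}2^ju_j\left(1_{\{t>1-2^{-j}\}}-1_{\{t\le2^{-j}\}}\right),
\]
and let $F_\e$ have the quantile function $R\circ(\ell+d)$. On the logistic scale, $F_\e$ is obtained by translating finitely many pieces of the logistic density $g_0$ to disjoint intervals. Therefore
\[
K(F_\e)=\int_0^1\ln\frac{g_0(\ell)}{g_0(\ell+d)}\dd t\le\int_0^1|d|\dd t\le2(\sqrt\e+\e).
\]
Moreover, $\pm(\ell+d)\ge2^ju_j$ almost everywhere on $S_j^\pm$ for $j\le J$, so $\|Q_{F_\e}\|^2\ge\e^{-1/2}$. Let $\e\to0$. Then $Q_{F_\e}\to Q_G$ pointwise by \eqref{ent}, and $V(F_\e)\to1$ by Lemma \ref{lem:esc}. Hence $I\equiv0$. The assertions on the slopes follow from Theorem \ref{thm:ld}.
\end{proof}

\section{Exact and approximate slopes near the hypothesis}
\label{sec:loc}

The exact slope is equivalent to the approximate one as $V(F)\to0$ precisely when $I(v)\sim v/(2\lambda)$. To decide when this happens, we assume that
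\begin{itemize}
\item[(R1)] each of $w(t)$ and $w(1-t)$ either vanishes for small $t$ or is regularly varying at $0$ with an index larger than $-1$;
\item[(R2)] $t^2(1-t)^2w(t)/g^2(Q_G(t))\to0$ as $t\to0$ and as $t\to1$.
\end{itemize}
By (R2) and Hardy's inequality, the map $y\mapsto yQ_G'$ is bounded from $H_0^1(0,1)$ to $L_2(w)$. Its range is infinite-dimensional, so $0<\lambda<\infty$. Define
\begin{equation}\label{kappa}
\kappa_-=\lim_{\e\downarrow0}\ \sup\left\{\frac{w(t)\left[Q_G(t)-Q_G(te^{-d})\right]^2}{2\nu d}:\ 0<t\le\e,\ 0<d\le\frac\e t\right\}.
\end{equation}
Define $\kappa_+$ in the same way from $w(1-\cdot)$ and $Q_G(1-\cdot)$, and put $\kappa=\max(\kappa_-,\kappa_+)\in[0,\infty]$.

\begin{theorem}\label{thm:loc}
Under {\rm(R1)} and {\rm(R2)},
\[
\lambda\le\liminf_{v\downarrow0}\frac v{2I(v)}\le\limsup_{v\downarrow0}\frac v{2I(v)}=\max(\lambda,\kappa).
\]
Consequently, $I(v)\sim v/(2\lambda)$ if and only if $\kappa\le\lambda$.
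\end{theorem}

\begin{rem}
The constant $\lambda$ comes from linearizing the information, as in the passage from a transportation inequality to a Poincar\'e inequality in Otto and Villani \cite{OV}. The fact that small information can also be spent on a large change of the density on a small set is central to the work of Cattiaux and Guillin \cite{CG}. Here $\kappa$ is the exact contribution of such changes.
\end{rem}

We need the following inequalities of Hardy type, proved in Appendix \ref{app:hardy}. It is essential that the constant in (c) tends to $1$. Put $\chi(x)=x-1-\ln x$ and, for a fixed $0<\beta<1$, put $\theta(x)=\min(x^2,|x|^\beta)$.

\begin{lemma}\label{lem:hardy}
Let $\sigma$ be an absolutely continuous increasing bijection of $[0,1]$ with $K=\int_0^1\chi(\sigma')\dd t<\infty$, and let $d(t)=\ln(t/\sigma(t))$. Then
\begin{itemize}
\item[(a)] $\int_0^1\theta\left(\sigma(t)/t-1\right)\dd t\le C_\beta K$;
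\item[(b)] $td(t)\le t+\int_0^t\chi(\sigma')$ for $0<t\le1$;
\item[(c)] $c_L\int_{\{d>L\}}d(t)\dd t\le\int_{\{d>L\}}\chi(\sigma')\dd t$ for $L>1$, where $c_L=1-(1+\ln L)/L$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:loc}]
We write the tail estimates for the left endpoint; those for the right one follow by reflection.

\emph{A pointwise estimate.} Suppose that $w$ is regularly varying at $0$. By Potter's bounds \cite[Theorem 1.5.6]{BGT}, there are $\beta\in(0,1)$ and $\delta_0>0$ such that $w(t)/w(u)\le C_L(u/t)^\beta$ whenever $t,u\le\delta_0$ and $u\ge e^{-L}t$. By (R2), $\eta(\delta)=\sup_{u\le2\delta}u^2w(u)Q_G'(u)^2$ tends to $0$ with $\delta$. Integrate $Q_G'$ from $t$ to $tz$ and use $(z^{\beta/2}-1)^2\le\theta(z-1)$. With a new constant $C_L$, this gives
\begin{equation}\label{point}
w(t)\left[Q_G(tz)-Q_G(t)\right]^2\le C_L\,\eta(\delta)\,\theta(z-1)
\end{equation}
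for $z\ge e^{-L}$ and $t,tz\le2\delta\le\delta_0$. If $w$ vanishes near $0$, then \eqref{point} is trivial.

\emph{Upper bound.} Assume that $\kappa<\infty$. Since $I(0+)=0$, it suffices to show that
\begin{equation}\label{goal}
\limsup_j\frac{V(F_j)}{2K_j}\le\max(\lambda,\kappa)\qquad\text{whenever }0<K_j=K(F_j)\to0 .
\end{equation}
Mixing $F_j$ with a small multiple of $G$ does not increase $K$, and by Lemma \ref{lem:esc} it lowers $V$ by an arbitrarily small amount at most. So we may assume that each $\mathrm dF_j/\mathrm dG$ is bounded away from $0$. Then $\sigma_j=G\circ Q_{F_j}$ is a Lipschitz increasing bijection of $[0,1]$, and $K_j=-\int\ln\sigma_j'=\int\chi(\sigma_j')$. We start from a subsequence along which the ratio in \eqref{goal} tends to its upper limit, and pass to further subsequences freely.

Fix $L>1$ and let
\[
E_j=\{t:\sigma_j(t)<e^{-L}t\}\cup\{t:1-\sigma_j(t)<e^{-L}(1-t)\}.
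\]
By \eqref{ent}, $\sigma_j(t)\to t$ uniformly, so the two parts of $E_j$ shrink to $0$ and to $1$. We may assume that
\[
K_j^{-1}\int_{E_j}\chi(\sigma_j')\dd t\to\rho\in[0,1].
\]
Put $y_j(t)=(\sigma_j(t)-t)/\sqrt{2K_j}$ and $B_j=\{|\sigma_j'-1|\le K_j^{1/4}\}$. Outside $B_j$ we have $\chi(\sigma_j')\ge cK_j^{1/4}|\sigma_j'-1|$ with an absolute constant $c>0$, so $y_j'1_{B_j^c}\to0$ in $L_1(0,1)$. Uniformly on $B_j$ we have $y_j'^2=(1+o(1))\chi(\sigma_j')/K_j$. We may therefore assume that $y_j'1_{B_j}$ converges weakly in $L_2(0,1)$. Then $y_j$ converges uniformly to some $y\in H_0^1(0,1)$, and the weak limit is $y'$. As the measure of $E_j$ tends to $0$, the functions $y_j'1_{B_j\setminus E_j}$ have the same weak limit. Hence
\begin{equation}\label{bulk}
\int_0^1y'^2\dd t\le1-\rho .
\end{equation}

Let $\xi_j=(Q_G\circ\sigma_j-Q_G)/\sqrt{2K_j}$. Then $\xi_j\to yQ_G'$ locally uniformly on $(0,1)$. By \eqref{point} and Lemma \ref{lem:hardy}(a), the integral of $\xi_j^2w$ over $(0,\delta)\setminus E_j$ is at most $C_LC_\beta\eta(\delta)$ for large $j$, and likewise at the other endpoint. Therefore
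\begin{equation}\label{strong}
\|\xi_j1_{E_j^c}-yQ_G'\|\to0 .
\end{equation}
On the left part of $E_j$ put $d_j(t)=\ln(t/\sigma_j(t))$. There $t$ tends to $0$ uniformly, and so does $td_j(t)$, by Lemma \ref{lem:hardy}(b). Thus \eqref{kappa} yields $\xi_j^2w\le\nu(\kappa+o(1))d_j/K_j$ on this set. Applying Lemma \ref{lem:hardy}(c) at both endpoints, we obtain
\begin{equation}\label{tail}
\limsup_j\|\xi_j1_{E_j}\|^2\le\nu\kappa\rho/c_L .
\end{equation}
In particular, $\xi_j1_{E_j}\to0$ weakly in $L_2(w)$, and $\|Q_{F_j}-Q_G\|\to0$. Split $\xi_j$ into its parts on $E_j$ and $E_j^c$. The cross term in $\|\Pi\xi_j\|^2$ tends to $0$, so \eqref{V} and \eqref{bulk}--\eqref{tail} give
\[
\limsup_j\frac{V(F_j)}{2K_j}=\limsup_j\frac{\|\Pi\xi_j\|^2}\nu\le(1-\rho)\lambda+\frac{\rho\kappa}{c_L}\le\frac{\max(\lambda,\kappa)}{c_L}.
\]
Letting $L\to\infty$ proves \eqref{goal}.

\emph{Lower bound by $\lambda$.} For $y\in C_c^\infty(0,1)$ and small $\e$, let $F_\e$ have the quantile function $Q_G(t+\e y(t))$. As $\e\to0$,
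\begin{equation}\label{smooth}
\frac{2K(F_\e)}{\e^2}\to\int_0^1y'^2\dd t,\qquad\frac{V(F_\e)}{\e^2}\to\frac{\|\Pi(yQ_G')\|^2}\nu .
\end{equation}
Such $y$ are dense in $H_0^1(0,1)$. Taking $\e$ proportional to $\sqrt v$, we get $\liminf v/(2I(v))\ge\lambda$.

\emph{Lower bound by $\kappa$.} Suppose that $\kappa_->0$, so that $w$ varies regularly at $0$ with some index $\gamma$. Choose pairs $(t_j,d_j)$, with $t_j\to0$ and $t_jd_j\to0$, along which the ratio in \eqref{kappa} tends to $\kappa_-$. By \eqref{point}, necessarily $d_j\to\infty$. Hence, with $u_j=t_je^{-d_j}$, we have $w(t_j)[Q_G(t_j)-Q_G(u_j)]^2\to\infty$. For fixed $A>0$, on the other hand, \eqref{point} gives $w(t_j)[Q_G(At_j)-Q_G(t_j)]^2\to0$. It follows that
\begin{equation}\label{scale}
\frac{w(At_j)\left[Q_G(At_j)-Q_G(u_j)\right]^2}{2\nu d_j}\to A^\gamma\kappa_- .
\end{equation}
The pairs $(At_j,d_j+\ln A)$ also compete in \eqref{kappa}, so $A^\gamma\kappa_-\le\kappa_-$ for all $A>0$. Thus $\gamma=0$ or $\kappa_-=\infty$, and in either case the limit in \eqref{scale} equals $\kappa_-$.

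Let $F_j$ have the quantile function $Q_G(te^{-d_j})$ for $t\le t_j$ and $Q_G(t)$ for $t>t_j$. Then $K(F_j)=t_jd_j$. Put $D_j=Q_{F_j}-Q_G$. For $0<A<1$ and large $j$ we have $|D_j(At_j)|\ge Q_G(At_j)-Q_G(u_j)>0$. Fatou's lemma and \eqref{scale} give
\[
\liminf_j\frac{\|D_j\|^2}{2\nu K(F_j)}\ge\kappa_- .
\]
If $\|D_j\|=\infty$, then $V(F_j)=1$. Otherwise $\|\Pi D_j\|\sim\|D_j\|$, because $D_j$ is supported on $(0,t_j]$, and so
\[
V(F_j)\ge(1-o(1))\frac{\|D_j\|^2}{(\sqrt\nu+\|D_j\|)^2}.
\]
For any $0<k<\kappa_-$, it follows that eventually $V(F_j)\ge v_j:=2kK(F_j)$. Then $v_j/(2I(v_j))\ge k$ and $v_j\to0$, which completes the proof.
\end{proof}

\section{Performance of tests}
\label{sec:perf}

\subsection{Weights with positive slopes}

For the usual families, condition \eqref{crit} takes a simple form. Put $\Omega(t)=\int_0^t[w(s)+w(1-s)]\dd s$.

\begin{cor}\label{cor:tails}
\begin{enumerate}
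\item For $w\equiv1$, condition \eqref{crit} holds if and only if $\int e^{cx^2}\dd G(x)<\infty$ for some $c>0$.
\item Let $-\ln G(-x)$ and $-\ln(1-G(x))$ be of exact order $x^p$ as $x\to\infty$, with $p>0$, and let $w$ be proportional to $[t(1-t)]^\gamma$. Then \eqref{crit} holds if and only if either $p(1+\gamma)>2$, or $p(1+\gamma)=2$ and $p\le2$.
\item For the logistic family, \eqref{crit} holds if and only if $\Omega(t)=O(t^2)$ as $t\to0$.
\item For the Cauchy and Student families, \eqref{crit} holds if and only if $\Omega(t)=O(e^{-c/t})$ for some $c>0$.
\end{enumerate}
\end{cor}

\begin{proof}
Condition \eqref{crit} forces $a_j(\e)$ to be bounded in $j$. Conversely, it holds if $\sum a_j(\e)<\infty$ for some $\e$, or if $a_j(u)\le c_j+Cu$ on $[0,1]$ with $\sum c_j<\infty$.

In (1), boundedness of $a_j(\e)$ means that $R^2(s)=O(1+|s|)$. This is equivalent to the moment condition and implies $a_j(u)\le C(2^{-j}+u)$. In (3) we have $a_j(u)=4^ju^2\int_{S_j}w$, and in (4) $\ln|R(s)|$ is of exact order $|s|$ at infinity, so both claims follow from the same observations.

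In (2), let $r_j=2^{j(2/p-1-\gamma)}$. Then $a_j(u)\le C(2^{-j(1+\gamma)}+r_ju^{2/p})$, and $a_j(u)\ge cr_ju^{2/p}$ whenever $2^ju\ge1$. This settles every case except $p(1+\gamma)=2$ with $p>2$. In that case, for each $\e$ a small fixed $u$ has $cu^{2/p}>u/\e$, so the terms of \eqref{crit} do not tend to $0$.
\end{proof}

In particular, the unweighted tests for the exponential, Gumbel, Laplace and logistic families have slope zero at every admissible alternative. This is a fixed-alternative counterpart of the inefficiency under contiguous alternatives found by McLaren and Lockhart \cite{ML}. On the other hand, every family has an everywhere positive weight satisfying \eqref{crit}: it suffices to make $\sum a_j(1)$ converge. Furthermore, for every family, a weight that vanishes near both endpoints has $\kappa=0$, so its approximate slope is locally exact.

\subsection{The logistic family}

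With $\psi=-g'/g$, de Wet's weights \cite{W} for location and for scale are proportional to $\psi'(x)$ and $(x\psi(x))'/x$, evaluated at $x=Q_G(t)$. For the logistic law, $\psi(x)=\tanh(x/2)$. The scale weight is then of order $1/\ln(1/t)$ at $0$, and by Corollary \ref{cor:tails} the corresponding statistic $V_n$ has slope zero. The location weight $6t(1-t)$ lies exactly on the boundary $\Omega(t)\asymp t^2$.

\begin{cor}\label{cor:log}
For the logistic family with $w(t)=6t(1-t)$, the exact slope is positive at every nondegenerate non-logistic $F$. It equals $2I(V(F))$ if $\|Q_F\|<\infty$, and it is infinite otherwise. Moreover,
\[
I(v)\sim\left(\frac{\pi^2}3-2\right)v\qquad\text{as }v\to0 .
\]
\end{cor}

\begin{proof}
The case $\|Q_F\|<\infty$ is covered by Theorems \ref{thm:ld} and \ref{thm:01}. Every quantile function satisfies $t(1-t)|Q(t)|\le\int|Q|$, so $\|Q\|^2\le6(\int|Q|)^2$. By \eqref{ent}, bounded information therefore implies bounded norm. By (C) and Lemma \ref{lem:esc}, it also keeps $V$ away from $1$, that is, $I(1-)=\infty$. If $\|Q_F\|=\infty$, then $V_n\to1$ almost surely by Lemma \ref{lem:esc}, and the slope is infinite.

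Conditions (R1) and (R2) hold, and $\nu=\pi^2/3-2$. For $t\le1/2$ we have $\ell(t)-\ell(te^{-d})\le2d$. The ratio in \eqref{kappa} is thus at most $12td/\nu$, so $\kappa=0$.

To find $\lambda$ we use the Anderson--Darling eigenfunctions, as in \cite{BK}. Let $P_k$, $k\ge1$, be the orthonormal Legendre polynomials on $(0,1)$, and put $y_k(t)=\int_0^tP_k$ and $\phi_k=y_kQ_G'$. Legendre's equation gives $\phi_k=-P_k'/(k(k+1))$, and shows that these functions are orthogonal in $L_2(w)$ with $\|\phi_k\|^2=6/(k(k+1))$. By symmetry about $1/2$, the quadratic form in \eqref{lambda} splits into the parts with odd and with even $k$.

For odd $k$, the projection $\Pi$ annihilates $\phi_1$ and fixes the other $\phi_k$. The maximum of $\|\Pi(yQ_G')\|^2$ on this part is $1/2$, attained at $y_3$. For even $k$, integration by parts gives $\ip{\phi_2}\ell^2=5/4$, so $\|\Pi\phi_2\|^2=1-5/(4\nu)<0.031$. By the Cauchy--Schwarz inequality, the maximum on this part is at most $\|\Pi\phi_2\|^2+\|\phi_4\|^2<1/3$. Hence $\lambda=1/(2\nu)$, and Theorem \ref{thm:loc} applies.
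\end{proof}

Consider the skewed alternatives $F_\e$ with quantile functions $\ell(t+\e y_3(t))$. Relation \eqref{smooth} holds for them by bounded convergence, and so
\[
c(F_\e)\sim\e^2\sim2K(F_\e).
\]
Thus the test of \cite{BK} is locally Bahadur optimal among all tests in this direction. Against the Cauchy distribution its slope is infinite, in line with the high power reported in \cite{BK}.

\subsection{The exponential power families}

Let $g(x)$ be proportional to $\exp(-|x|^p/p)$, with $p>1$. Here de Wet's two weights coincide:
\[
w(t)=\frac{p-1}{J}\,|Q_G(t)|^{p-2},\qquad J=\int\psi'\dd G .
\]
This one class shows all three types of behaviour.

\begin{cor}
There is a number $p_*\in(3,4)$ with the following properties. For $1<p<2$ we have $I\equiv0$. For $2\le p<p_*$ the function $I$ is positive on $(0,1)$, but $\liminf_{v\downarrow0}2\lambda I(v)/v<1$. For $p\ge p_*$ we have $I(v)\sim v/(2\lambda)$.
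\end{cor}

\begin{proof}
The weight varies slowly at the endpoints, and $|R(s)|\asymp|s|^{1/p}$ at infinity. For $p<2$ this gives $a_j(\e)\to\infty$ for every $\e$, so $I\equiv0$.

Let $p\ge2$. We have $g(x)/G(-x)\sim x^{p-1}$ as $x\to\infty$. This implies (R2), and also
\[
\ln\frac{G(-x)}{G(-rx)}\sim\frac{x^p(r^p-1)}p
\]
uniformly in $r>1$. Therefore
\[
\nu\kappa=\frac{p(p-1)}{2J}\sup_{r>1}\frac{(r-1)^2}{r^p-1}.
\]

The equation $u''-\psi u'+m|x|^{p-2}u=0$ is solved by $L_k^{(-1/p)}(|x|^p/p)$ for $m=kp$, and by $xL_k^{(1/p)}(|x|^p/p)$ for $m=kp+1$, where $k\ge0$ and the $L_k^{(\alpha)}$ are the Laguerre polynomials. The corresponding functions $u\circ Q_G$ form an orthogonal basis of $L_2(w)$. For $y=(gu)\circ Q_G$ we have $yQ_G'=u\circ Q_G$, and integration by parts gives
\[
\int_0^1y'z'\dd t=J\left(1+\frac m{p-1}\right)\ip{yQ_G'}{zQ_G'},\qquad z\in H_0^1(0,1).
\]
The projection $\Pi$ removes the terms $m=0$ and $m=1$, and the next value is $m=p$. So $\nu\lambda=(p-1)/(J(2p-1))$. With $s=1/p$ and $r=e^{sx}$ we obtain
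\[
\frac\kappa\lambda=\frac{p(2p-1)}2\sup_{r>1}\frac{(r-1)^2}{r^p-1}=\sup_{x>0}\ \frac{1-s/2}{e^x-1}\left(\frac{e^{sx}-1}s\right)^2 .
\]
The last expression increases in $x$ on $(0,1]$, so the supremum may be taken over $x\ge1$. There its logarithmic derivative in $s$ is at least $x-1/(2-s)\ge1/3$. Hence $\kappa/\lambda$ is strictly decreasing in $p$. It is finite for $p\ge2$ and continuous for $p>2$. For $p=3$, the choice $r=3$ gives $\kappa/\lambda\ge15/13$. For $p=4$ we have $\kappa/\lambda<1$, because $r^3+r^2-13r+15>0$ for $r\ge1$. Let $p_*$ be the root of $\kappa=\lambda$, and apply Theorem \ref{thm:loc}.
\end{proof}

In conclusion, a weight that produces a convenient limiting distribution need not produce an efficient test. It should also be checked against \eqref{crit} and against the inequality $\kappa\le\lambda$. The logistic test with the weight $6t(1-t)$ passes both checks.

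\appendix
\section{Proof of Lemma \ref{lem:types}}
\label{app:types}

\begin{proof}
We use the method of types on an infinite partition. The variables $Y_i=\ell(G(X_i))$ are standard logistic, and $X_i=R(Y_i)$. Let $h=n^{-1/4}$, and for $m\ge1$ let
\[
C_m=[(m-1)h,mh),\qquad C_{-m}=[-mh,-(m-1)h).
\]
For $m\ne0$, denote the logistic probability of $C_m$ by $\pi_m$ and put $m'=m+\operatorname{sign}m$. The Lipschitz property of the logistic log-density gives $\pi_{m'}\ge e^{-h}\pi_m$. The type of a sample is the sequence $(n_m)$, where $n_m$ counts the $Y_i$ in $C_m$.

Since $Ee^{|Y_1|/2}<\infty$, the event $\sum|Y_i|>n^{5/4}$ has probability $o(e^{-cn})$. Outside this event, $\sum|m|n_m\le2n^{3/2}$. A type with this property is determined by two integer partitions, one for each sign of $m$, of numbers not exceeding $2n^{3/2}$. An integer $N$ has at most $\exp(\pi\sqrt{2N/3})$ partitions \cite[Theorem 14.5]{Ap}. Hence there are at most $\exp(Cn^{3/4})$ such types.

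For large $n$, some sample in $A_n$ therefore has a type whose probability is at least $\frac12\exp(-cn-Cn^{3/4})$. The probability of a type is at most $\prod_m(n\pi_m/n_m)^{n_m}$, so this type satisfies
\[
\sum_m\frac{n_m}n\ln\frac{n_m}{n\pi_m}\le c+O(n^{-1/4}).
\]
Form the mixture, with weights $n_m/n$, of the logistic laws conditioned on the cells $C_{m'}$, and let $\widetilde F_n$ be its image under $R$. The map $m\mapsto m'$ is injective, so
\[
K(\widetilde F_n)=\sum_m\frac{n_m}n\ln\frac{n_m}{n\pi_{m'}}\le c+O(n^{-1/4}).
\]
The map also preserves order. Thus, if $\ell(G(Q_n(t)))$ lies in $C_m$, then $\ell(G(\widetilde Q_n(t)))$ lies in the closure of $C_{m'}$. The second point is on the same side of $0$ as the first, is at least as far from $0$, and is within $2h$ of the first. Since $R$ is increasing with $R(0)=0$, and $\ell^{-1}$ is Lipschitz with constant $1/4$, the two remaining assertions follow.
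\end{proof}

\section{Proof of Lemma \ref{lem:hardy}}
\label{app:hardy}

\begin{proof}
Write $f=\sigma'$ and $Hf(t)=t^{-1}\int_0^tf$, so that $\sigma(t)/t=Hf(t)$.

(a) Let $f_1=(f-1)1_{\{f\le2\}}$ and $f_2=(f-1)1_{\{f>2\}}$. Then $f_1^2+f_2\le4\chi(f)$. Hardy's inequality gives $\int(Hf_1)^2\le4\int f_1^2\le16K$. Also $0\le Hf_2(t)\le4K/t$, and
\[
\int_0^\infty\theta(4K/t)\dd t=4K\left(1+\frac1{1-\beta}\right).
\]
Since $Hf-1=Hf_1+Hf_2$ and $\theta(x+y)\le4\theta(x)+4\theta(y)$, the claim follows.

(b) By Jensen's inequality, $d=-\ln Hf\le H(-\ln f)$. It remains to note that $-\ln f\le1+\chi(f)$.

(c) The function $d$ is locally absolutely continuous on $(0,1]$, with $d(1)=0$, and $f=e^{-d}(1-td')$. The inequality $\ln x\le\ln L+x/L-1$ gives
\[
\chi(f)\ge d-1-\ln(1-td')\ge d-\ln L-\frac{1-td'}L .
\]
Let $E_\delta=\{d>L\}\cap(\delta,1)$. Integrating by parts,
\[
\int_{E_\delta}td'\dd t=\int_\delta^1t\left[(d-L)_+\right]'\dd t=-\delta\,(d(\delta)-L)_+-\int_{E_\delta}(d-L)\dd t .
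\]
By (b), the boundary term tends to $0$ with $\delta$. Therefore
\[
\int_{E_\delta}\chi(f)\dd t\ge\int_{E_\delta}\left[d-\ln L-\frac{1+d-L}L\right]\mathrm dt-o(1)\ge c_L\int_{E_\delta}d(t)\dd t-o(1),
\]
where the last step uses $d>L>1$. Letting $\delta\to0$ proves (c).
\end{proof}

\end{document}
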